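# The Modality Gap of Sigmoid Contrastive Loss at Every Relative Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Bangachev, Bresler, Noman and Polyanskiy identified the global minimizers of the sigmoid contrastive loss with *constellations*, described by a margin $m$ and a relative bias $b$. For $|b|<m$, they proved that a hyperplane separates the image embeddings from the text embeddings of a large constellation with at most $d$ exceptions, where $d$ is the dimension. We sharpen this theorem and extend it to every relative bias. For $b<m$, the number of exceptions is bounded independently of $d$, and for all $b\le m$ we find its worst case exactly. For $b>m$, we show that the gap is governed by the size of the constellation, and we find the sharp threshold for small margins. Avoiding the gap costs

$$\tfrac12\log\frac{1+b}{b+\sqrt{b(1+b)/2}}$$

nats of capacity per dimension as $m\to0$. We obtain the corresponding threshold for every width of the gap. The main tool is a cardinality bound that depends on the centroids of the two modalities.

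## 1 Introduction

**Background.** Models such as SigLIP [ZMKB23] map $N$ image-caption pairs to unit vectors $U_i,V_i\in\mathbb S^{d-1}$ by minimizing

$$\sum_i\log\big(1+e^{-t(\langle U_i,V_i\rangle-b)}\big)+\sum_{i\ne j}\log\big(1+e^{t(\langle U_i,V_j\rangle-b)}\big).$$

Here $t$ is the inverse temperature and $b$ is the relative bias. When both are trained, [BBNP25] shows that the zero-loss configurations are the *$(m,b)$-constellations*:

$$\langle U_i,V_i\rangle\ge p:=b+m\quad\forall i,\qquad \langle U_i,V_j\rangle\le q:=b-m\quad\forall i\ne j.\tag{1}$$

We assume throughout that $m>0$, $p\le1$ and $q\ge-1$. The *capacity* $\mathsf N_{\mathsf{MRB}}(d,m,b)$ is the largest $N$ for which (1) is possible.

Trained models place images and texts in disjoint regions, a phenomenon called the *modality gap* [LZK+22]. Theorem 3.6 of [BBNP25] derives this from (1). If $|b|<m$ and $N\ge d+2$, then some $h$ has $\langle h,U_i\rangle>0$ for all $i$ and $\langle h,V_j\rangle<0$ for all but $d$ indices $j$. Two questions remain.

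*1. What happens outside the region $|b|<m$?* All eight SigLIP models in [BBNP25, Table 1] have $b>m$. Mismatched pairs may then have positive inner products, so arguments based on signs do not apply.

*2. How many exceptions are there, and how wide is the gap?* The bound $d$ does not improve with the margin, and the theorem gives no lower bound on the width.

Both questions are cases of the following problem.

**Problem 1.** For $\Delta\ge0$, let $\mathsf{err}_\Delta$ be the least number of the $2N$ vectors that must be deleted so that, for some $h\in\mathbb S^{d-1}$, all remaining $U_i,V_j$ satisfy $\langle h,U_i-V_j\rangle>\Delta$. Find the maximum $\mathsf N_{\mathsf{ERR}}(d,m,b,\Delta)$ of $\mathsf{err}_\Delta$ over all $(m,b)$-constellations in dimension $d$.

Deleting one modality shows that $\mathsf{err}_\Delta\le N$ always.

**Our Contributions.**

**1. Exact Counts When $b\le m$.** For $b<m$ we replace $d$ by a number that depends only on $m$ and $b$ (Theorem 3.1). For example, when $b=0$ and $m=0.1$, a large constellation has at most $8$ exceptions in any dimension, and $8$ can occur. The worst case is bounded for $b<m$, equals $2d$ for $b=m$, and is exponential in $d$ for $b>m$ (Theorem 3.2).

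**2. A Cardinality Bound That Depends on the Gap.** Theorem 3.3 bounds $N$ in terms of the two centroids. Its worst case over the centroids is the upper bound of [BBNP25, Theorem 3.5].

**3. A Sharp Threshold When $b>m$.** Our main result, Theorem 3.4, gives upper and lower bounds on $\mathsf N_{\mathsf{ERR}}^{1/d}$ whose ratio tends to $1$ as $m\to0$. Thus, for every $b\in(0,1)$ and small $m$, *constellations close to capacity have a modality gap*, and we determine how close they must be (Corollary 1). The threshold is explicit, although the exponential growth rate of the capacity itself is unknown.

## 2 Background and Prior Work

**The Modality Gap.** The closest work is [BBNP25]. The follow-up [BBKP26] studies the tradeoff between margin and dimension for general relevance patterns. For the InfoNCE loss, [CNBW26] derives a gap from gradient dynamics started at two separated clusters, and [MNH26] attributes it to low temperature. Our upper bounds hold for every constellation, however it was trained.

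**Codes and Packings.** A $(d,\alpha)$-code is a subset of $\mathbb S^{d-1}$ with pairwise inner products at most $\alpha$. Let $\mathsf N_{\mathsf{SC}}(d,\alpha)$ be its largest size. We use two classical facts:

- $\mathsf N_{\mathsf{SC}}(d,0)=2d$ [Ran55].
- $\mathsf N_{\mathsf{SC}}(d,\alpha)^{1/d}\ge(1-\alpha^2)^{-1/2}-o(1)$ for fixed $\alpha\in(0,1)$ [Sha59].

Our constructions pad codes with constant coordinates, as in [LCS24, BBNP25].

Let $\mathsf P_d(r)$ be the largest number of points with mutual distances at least $1$ in a closed ball of radius $r$ in $\mathbb R^d$. Set

$$\sigma_d:=\inf_{r>0}\ \mathsf P_d(r)^{1/d}/r .$$

By Lemma B.1, $\sigma_d\in[1,2]$ and the infimum equals the limit as $r\to\infty$. Thus $(\sigma_d/2)^d$ is the optimal sphere packing density.

**Related Techniques.** We certify non-separability using the *reduced convex hulls* of [CB99, BB00]. The idea of trading entropy against a quadratic form comes from entropy-efficient measure decompositions [Eld20]. We implement it through optimality conditions for a single penalized maximization.

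A related counting problem is solved in [NNR20], where the Blaschke–Santaló inequality and its reverse are used to approximate a centered convex body with $e^{O(d)}\varepsilon^{-(d-1)/2}$ vertices. A loss of $e^{O(d)}$ would hide the threshold that we compute.

**Notation.** Write $U\lambda=\sum_i\lambda_iU_i$ and $V\lambda=\sum_i\lambda_iV_i$, and let $\bar U,\bar V$ be the centroids. Let $\Lambda_k$ be the set of probability vectors on $[N]$ with all entries at most $1/k$. A term $o(1)$ tends to zero as $d\to\infty$ with $m,b,\Delta$ fixed, uniformly over constellations. Logarithms are natural.

Condition (1) implies

$$\langle U\lambda,V\mu\rangle\le q+(1-q)\langle\lambda,\mu\rangle\qquad\forall\lambda,\mu\in\Lambda_1,\tag{2}$$

$$\langle U_i-U_j,V_i-V_j\rangle\ge4m\qquad\forall i\ne j.\tag{3}$$

By (3), $\|U_i-U_j\|\ge2m$. Comparing volumes gives the crude bound $N\le(1+1/m)^d$.

## 3 Main Results

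### 3.1 The Modality Gap When $b\le m$

We say that a configuration *splits with $k$ exceptions* if some $h\in\mathbb S^{d-1}$ has $\langle h,U_i\rangle>0$ for all $i$ and $\langle h,V_j\rangle<0$ for all but at most $k$ indices $j$. This implies $\mathsf{err}_0\le k$.

**Theorem 3.1 (Dimension-Free Modality Gap).** *Consider an $(m,b)$-constellation with $\beta:=m-b>0$.*

1. *If $N\ge d+2$, it splits with $d-1$ exceptions.*
2. *If $N>1+1/\beta$, it splits with fewer than $1+1/\beta$ exceptions.*
3. *Suppose that $3m<1+b$, and set*
$$k^*:=\frac{(1+\beta)(1+b-3m)}{\beta\,(1-b-m)}.$$
*If $N\ge N_0(m,b)$, it splits with $\lfloor k^*\rfloor$ exceptions. Conversely, for every integer $k<k^*$, there are $(m,b)$-constellations of size exponential in $d$ with $\mathsf{err}_0\ge k$.*

Part 1 uses only that mismatched pairs have negative inner products. It closes the difference between the bound $d$ of [BBNP25] and their example with $d-1$ exceptions. Part 3 shows that large constellations must be *perfectly* separable when $k^*<1$, and need not be when $k^*>1$.

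**Theorem 3.2 (Three Regimes).**

$$\mathsf N_{\mathsf{ERR}}(d,m,b,0)=\begin{cases}1+\min\{d,\lfloor 1/(m-b)\rfloor\}& b<m,\\ 2d& b=m,\\ e^{\Theta(d)}& b>m.\end{cases}$$

Both theorems are proved in Appendix A.

### 3.2 Cardinality Bounds via the Centroids

For $D\ge0$, define the increasing function

$$\Phi_d(D):=\min\Big\{\sqrt{1+\tfrac{D}{2m}},\ \ \sigma_d\Big(2+\sqrt{\tfrac{D}{4m}}\Big)\Big\}.$$

The next lemma is our main tool. It says that a widely spread distribution must fall well short of maximizing a certain quadratic form.

**Lemma 1 (Concentrating a Distribution).** *Fix $m,R_0>0$ and $C\ge1$. Let $\Omega$ be a finite set divided into one or two blocks, and let $\Lambda$ be the set of probability vectors on $\Omega$ that give the blocks equal mass. Suppose that vectors $x_i,y_i\in\mathbb R^d$, a quadratic form $\mathcal Q$ on $\mathbb R^\Omega$ and a number $M$ satisfy:*

- *$\langle x_i-x_j,y_i-y_j\rangle\ge4m$ for distinct $i,j$ in the same block;*
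- *$\mathcal Q(f)\ge\langle\sum_if_ix_i,\sum_if_iy_i\rangle$ for all $f\in\mathbb R^\Omega$;*
- *$\mathcal Q(\nu)\le M+C\|\nu\|^2$ for all $\nu\in\Lambda$.*

*If $\nu^0\in\Lambda$ has all entries at most $e^{-dR}$, where $0\le R\le R_0$, then*

$$e^R\le\Phi_d\big((M-\mathcal Q(\nu^0))_+\big)+o(1).$$

*The error term depends only on $d,m,R_0,C$.*

*Proof Sketch.* We maximize $\mathcal Q$ with a penalty on concentration. Second-order optimality bounds each positive eigenvalue of the form $\langle\sum f_ix_i,\sum f_iy_i\rangle$, and there are at most $d$ of them. Their eigenvectors embed each block as a Euclidean packing in $\mathbb R^d$ with small second moment. Packing bounds then give a minimum rate at which $\mathcal Q$ grows as the penalty is relaxed. Appendix B contains the complete proof.

Following [BBNP25, Appendix E], let

$$\xi:=\frac1N\sum_i\|(U_i-V_i)-(\bar U-\bar V)\|^2.$$

It vanishes exactly when a single translation carries each $V_i$ to $U_i$.

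**Theorem 3.3 (Size versus Centroids).** *Every $(m,b)$-constellation satisfies*

$$N^{1/d}\le\Phi_d\big((q-\langle\bar U,\bar V\rangle)_+\big)+o(1),$$

*and*

$$q-\langle\bar U,\bar V\rangle\le q+\tfrac14\|\bar U-\bar V\|^2\le\tfrac{1+b-3m}{2}-\tfrac\xi4 .$$

*Proof.* Apply Lemma 1 with one block, $x_i=U_i$, $y_i=V_i$, $\mathcal Q(f)=\langle Uf,Vf\rangle$, $M=q$, $C=2$, $R_0=\log(1+1/m)$ and $\nu^0$ uniform. The hypotheses follow from (2) and (3). For the second display, use $-\langle\bar U,\bar V\rangle\le\frac14\|\bar U-\bar V\|^2$ and

$$\|\bar U-\bar V\|^2+\xi=\frac1N\sum_i\|U_i-V_i\|^2\le2(1-p).\qquad\square$$

When $3m\le1+b$, dropping $\xi$ and keeping the first term of $\Phi_d$ gives $N^{1/d}\le\sqrt{(1+p)/(4m)}+o(1)$. This is [BBNP25, Theorem 3.5].

We will also need a lower bound on the capacity. For $b>m$, take a $(d-1,\alpha_0)$-code $\{X_i\}$ with $\alpha_0=1-\frac{4m}{1+p}$. As in [BBNP25], the vectors $U_i,V_i=\big(\sqrt{(1+p)/2}\,X_i,\pm\sqrt{(1-p)/2}\big)$ satisfy (1). Lemma B.1(3) and Theorem 3.3 now give

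$$\sigma_d\sqrt{\tfrac{1+p}{8m}}-o(1)\ \le\ \mathsf N_{\mathsf{MRB}}^{1/d}\ \le\ \sigma_d\Big(2+\sqrt{\tfrac{1+p}{8m}}\Big)+o(1).\tag{4}$$

### 3.3 The Modality Gap When $b>m$

Now $q>0$. Distant centroids do not imply separability, because different parts of the data may be displaced in different directions. We therefore apply Lemma 1 to two parts of the data at once.

Matched vectors are less than $\sqrt{2(1-q)}$ apart, so we restrict to $0\le\Delta\le\sqrt{2(1-q)}$. Set

$$\gamma=\frac\Delta2,\qquad w=\sqrt{\frac{1-q}2},\qquad A=\sqrt{q+\gamma^2},\qquad B=\sqrt{q+w^2},$$

$$\kappa=\kappa(q,\Delta):=\frac{q+\gamma w+AB}{2}.$$

The function $\kappa$ is strictly increasing in $\Delta$, and equals $(1+q)/2$ at $\Delta=\sqrt{2(1-q)}$.

**Theorem 3.4 (Main Theorem).** *Let $b>m$ and $0\le\Delta\le\sqrt{2(1-q)}$. Then*

$$\mathsf N_{\mathsf{ERR}}(d,m,b,\Delta)^{1/d}\le\min\Big\{\sqrt{1+\tfrac{\kappa}{2m}},\ \ \sigma_d\Big(2+\sqrt{\tfrac{\kappa}{4m}}\Big)\Big\}+o(1).$$

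*If also $AB\ge p+\gamma w$, then*

$$\mathsf N_{\mathsf{ERR}}(d,m,b,\Delta)^{1/d}\ge\sigma_d\sqrt{\tfrac{\kappa}{4m}}-o(1),$$

*and this lower bound is witnessed by constellations with $\mathsf{err}_\Delta\ge N/4$.*

*Proof of the upper bound.* Take a constellation with $K:=\mathsf{err}_\Delta\ge1$, and let $n=\lceil K/2\rceil$.

*Step 1: a certificate of non-separability.* Suppose that the compact convex sets $U\Lambda_n$ and $V\Lambda_n$ are more than $\Delta$ apart. Then some unit vector $h$ has

$$\min_{u\in U\Lambda_n}\langle h,u\rangle-\max_{v\in V\Lambda_n}\langle h,v\rangle>\Delta.$$

Fewer than $n$ of the values $\langle h,U_i\rangle$ lie below this minimum, since the average of any $n$ of the $U_i$ belongs to $U\Lambda_n$. Likewise, fewer than $n$ of the $\langle h,V_j\rangle$ lie above the maximum. Deleting these vectors gives $K\le2(n-1)<K$, a contradiction. Hence there are $\lambda^0,\mu^0\in\Lambda_n$ with

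$$\|U\lambda^0-V\mu^0\|\le2\gamma.\tag{5}$$

*Step 2: the quadratic form.* Put $\tau=B/A$ and $\eta=1/\tau+\gamma/w$. Since $q>0$ and $\gamma\le w$, we have $\gamma/w\le A/B$, so $\eta\le2/\tau$.

Let $\Omega$ consist of two copies of $[N]$. On the first block take $(x_i,y_i)=(\sqrt\tau\,U_i,V_i/\sqrt\tau)$, and on the second take $(x_i,y_i)=(U_i/\sqrt\tau,\sqrt\tau\,V_i)$. For $\nu=\frac12(\lambda,\mu)\in\mathbb R^\Omega$, write $u_1=U\lambda$, $v_1=V\lambda$, $u_2=U\mu$, $v_2=V\mu$, and define

$$4\mathcal Q(\nu):=\Big\langle\sqrt\tau\,u_1+\frac{u_2}{\sqrt\tau},\ \frac{v_1}{\sqrt\tau}+\sqrt\tau\,v_2\Big\rangle+\frac\eta4\|u_2-v_1\|^2 .$$

The first hypothesis of Lemma 1 follows from (3). The second holds because $\eta\ge0$.

*Step 3: bounding $\mathcal Q$ from above.* For $\nu\in\Lambda$ we have $\|u_2-v_1\|^2\le2-2\langle u_2,v_1\rangle$. Therefore

$$4\mathcal Q(\nu)\le\langle u_1,v_1\rangle+\langle u_2,v_2\rangle+\tau\langle u_1,v_2\rangle+\Big(\frac1\tau-\frac\eta2\Big)\langle u_2,v_1\rangle+\frac\eta2.$$

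All coefficients are nonnegative, and by (2) each inner product is at most $q+4\|\nu\|^2$. So the third hypothesis holds with

$$C=2+\tau+1/\tau,\qquad 4M=Cq+\eta w^2 .$$

*Step 4: bounding $\mathcal Q$ from below at the certificate.* Let $\nu^0=\frac12(\lambda^0,\mu^0)$ and $r=\frac12\|U\mu^0-V\lambda^0\|$. The inequality $\langle x,y\rangle\ge-\frac14\|x-y\|^2$ and (5) give

$$4\mathcal Q(\nu^0)\ge-\Big(\sqrt\tau\,\gamma+\frac r{\sqrt\tau}\Big)^2+\eta r^2=-\tau\gamma^2-\gamma w+\frac\gamma w(r-w)^2 .$$

Consequently,

$$4\big(M-\mathcal Q(\nu^0)\big)\le2q+2\gamma w+\tau A^2+B^2/\tau=4\kappa .$$

The entries of $\nu^0$ are at most $1/K$, and $K\le(1+1/m)^d$. Lemma 1 gives $K^{1/d}\le\Phi_d(\kappa)+o(1)$. $\square$

The lower bound uses two groups of pairs that are displaced in different directions.

**Construction 1 (Large Constellations Without a Gap).** Suppose that $AB\ge p+\gamma w$. Choose $\phi$ with $AB\cos2\phi=p+\gamma w$, so that $AB\cos^2\phi=\kappa+m$. Let $X_1,\dots,X_n$ be a $(d-4,\alpha)$-code with $n$ even and $\alpha=1-\frac{2m}{\kappa+m}$. Put $Y_i^\pm=(X_i\cos\phi,\pm\sin\phi)$ and $\zeta_i=(-1)^i\sqrt{2(w^2-\gamma^2)}$. Define $N=2n$ pairs in $\mathbb R^d$ by

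$$\begin{aligned}U_i&=(AY_i^+,\ \gamma,\ \zeta_i,\ 0),&\qquad V_i&=(BY_i^-,\ -w,\ 0,\ 0),\\ U_i'&=(BY_i^-,\ w,\ 0,\ 0),& V_i'&=(AY_i^+,\ -\gamma,\ 0,\ \zeta_i).\end{aligned}$$

*Proof of the lower bound.* Each vector has squared norm $q+2w^2=1$. Within each group,

$$\langle U_i,V_j\rangle=\langle U_i',V_j'\rangle=p-(\kappa+m)\big(1-\langle X_i,X_j\rangle\big).$$

This equals $p$ for $i=j$ and is at most $q$ otherwise. Across the groups, for all $i,j$,

$$\langle U_i,V_j'\rangle\le A^2-\gamma^2=q,\qquad\langle U_i',V_j\rangle\le B^2-w^2=q.$$

Hence (1) holds.

For each $\ell\le n/2$, the vector $(U_{2\ell-1}-V'_{2\ell-1})+(U_{2\ell}-V'_{2\ell})$ has norm $2\Delta$. Any separation of width greater than $\Delta$ must therefore delete one of these four vectors. Thus $\mathsf{err}_\Delta\ge n/2=N/4$. By Lemma B.1(3), we can take $n^{1/d}\ge\sigma_d\sqrt{(\kappa+m)/(4m)}-o(1)$. $\square$

When we compare Theorem 3.4 with (4), the unknown constant $\sigma_d$ cancels.

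**Corollary 1 (Sharp Threshold for the Modality Gap).** *Fix $b\in(0,1)$ and $0\le\Delta<\sqrt{2(1-b)}$, and set*

$$c^*:=\frac12\log\frac{1+b}{2\kappa(b,\Delta)}>0.$$

*For every $\varepsilon>0$, every sufficiently small $m$, and every $d\ge d_0(b,\Delta,\varepsilon,m)$:*

1. *Every $(m,b)$-constellation with $N\ge e^{-(c^*-2\varepsilon)d}\,\mathsf N_{\mathsf{MRB}}$ has $\mathsf{err}_\Delta\le e^{-\varepsilon d}N$.*
2. *Some $(m,b)$-constellation with $N\ge e^{-(c^*+\varepsilon)d}\,\mathsf N_{\mathsf{MRB}}$ has $\mathsf{err}_\Delta\ge N/4$.*

*Proof.* We have $A^2B^2-(q+\gamma w)^2=q(w-\gamma)^2$, which has a positive limit as $m\to0$. So $AB\ge p+\gamma w$ for small $m$, and both bounds of Theorem 3.4 apply. Together with (4) and $\sigma_d\ge1$, they give

$$\frac{\sqrt\kappa}{\sqrt{(1+p)/2}+4\sqrt m}-o(1)\le\Big(\frac{\mathsf N_{\mathsf{ERR}}}{\mathsf N_{\mathsf{MRB}}}\Big)^{1/d}\le\frac{\sqrt\kappa+4\sqrt m}{\sqrt{(1+p)/2}}+o(1).\tag{6}$$

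Both outer fractions tend to $e^{-c^*}$ as $m\to0$. The upper bound gives part 1. The lower bound is witnessed by Construction 1 and gives part 2. $\square$

The case $\Delta=0$ is the formula in the abstract. The range of $\Delta$ is the largest possible, since $\mathsf{err}_\Delta=N$ whenever $\Delta\ge\sqrt{2(1-b)}$.

We can also give explicit conditions at a fixed margin.

**Corollary 2 (Explicit Gap Region).** *In the setting of Theorem 3.4, suppose that*

$$4(1+q)\kappa<(1+b-3m)^2\qquad\text{or}\qquad\sqrt\kappa+4\sqrt m<\sqrt{(1+p)/2}.$$

*Then there is $c>0$ such that, for large $d$, every constellation with $N\ge e^{-cd}\,\mathsf N_{\mathsf{MRB}}$ has $\mathsf{err}_\Delta\le e^{-cd}N$.*

*Proof.* It suffices to show that $\limsup_d(\mathsf N_{\mathsf{ERR}}/\mathsf N_{\mathsf{MRB}})^{1/d}<1$. Under the second condition, use the upper bound in (6), which does not require small $m$. Under the first, apply Shannon's bound to the code used for (4):

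$$\mathsf N_{\mathsf{MRB}}^{2/d}\ge\frac1{1-\alpha_0^2}-o(1)=1+\frac{(1+b-3m)^2}{8m(1+q)}-o(1).$$

Compare this with $\mathsf N_{\mathsf{ERR}}^{2/d}\le1+\frac{\kappa}{2m}+o(1)$. $\square$

For example, let $0<q\le0.05$, $m\le0.015$ and $\Delta=0.4$. In the first condition, the left side is below $0.86$ and the right side is above $0.94$. This range contains all eight parameter pairs of [BBNP25, Table 1].

## 4 Limitations and Future Directions

For $b>m$, our bounds are asymptotic in $d$, and the threshold is exact only in the further limit $m\to0$. We do not know whether constellations near capacity have a gap at every $(m,b)$ with $m<b<1-m$.

Present datasets are much smaller than the sizes at which our bounds force a gap when $b>m$. Constellations without a gap exist at exponential sizes, so zero loss alone cannot explain the gap on small datasets in this regime.

Finally, when $k^*$ is an integer, Theorem 3.1(3) leaves two candidate values, $k^*-1$ and $k^*$.

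## A Omitted Proofs from Section 3.1

We use a standard fact. If a compact convex set misses the origin, then its point of least norm has positive inner product with every point of the set.

### A.1 Proof of Theorem 3.1

*Part 1.* We refine the Carathéodory argument of [BBNP25] by using two representations of the same vector.

Suppose that $0\in\operatorname{conv}\{U_i\}$. By Carathéodory's theorem, some convex combination equal to $0$ omits an index $j$. Its inner product with $V_j$ is negative, which is impossible. So there is $h_0\in\operatorname{conv}\{U_i\}$ with $\langle h_0,U_i\rangle>0$ for all $i$. These inequalities persist for $h=h_0+\epsilon\sum_iU_i$ with small $\epsilon>0$.

The polyhedron $\{\lambda\ge0:U\lambda=h\}$ is bounded, as one sees by taking inner products with $h_0$. It contains a strictly positive vector and $N>d$, so it has positive dimension and at least two vertices.

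The $U_i$ in the support of a vertex are linearly independent. Hence that support has at most $d$ elements and determines the vertex. Two distinct vertices therefore share at most $d-1$ support indices. For every other $j$, the vector $h$ is a nonzero nonnegative combination of $\{U_i\}_{i\ne j}$, so $\langle h,V_j\rangle<0$.

*Part 2.* Let $\beta'=\beta-(1+\beta)/N>0$. By (2),

$$\langle u,\bar V\rangle\le-\beta',\qquad\langle\bar U,v\rangle\le-\beta'\qquad\forall u\in U\Lambda_1,\ v\in V\Lambda_1.\tag{7}$$

The vector $c=(\bar U+\bar V)/2$ satisfies

$$\|c\|^2=\langle\bar U,\bar V\rangle+\tfrac14\|\bar U-\bar V\|^2\le\omega:=\tfrac{1-p}2-\beta'.$$

In particular $\omega\ge0$. Set

$$k_N:=\frac{(1+\beta)\omega}{\beta'^2+\beta\omega}<1+\frac1\beta,\qquad k:=\lfloor k_N\rfloor+1\le N.$$

Suppose that the convex hull of $U\Lambda_1\cup(-V\Lambda_k)$ contains the origin. Neither set contains it, by (7). So some $u\in U\Lambda_1$ and $v\in V\Lambda_k$ are positive multiples of one unit vector $e$. By (2), $\|u\|\|v\|=\langle u,v\rangle\le(1+\beta)/k-\beta$. By (7),

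$$\sqrt\omega\ge-\langle e,c\rangle\ge\frac{\beta'}2\Big(\frac1{\|u\|}+\frac1{\|v\|}\Big)\ge\frac{\beta'}{\sqrt{\|u\|\|v\|}}.$$

Thus $\beta'^2\le\omega\big((1+\beta)/k-\beta\big)$. This rearranges to $k\le k_N$, a contradiction.

Hence some $h$ is positive on $U\Lambda_1$ and negative on $V\Lambda_k$. The average of any $k$ of the $V_j$ lies in $V\Lambda_k$. So at most $k-1=\lfloor k_N\rfloor$ indices have $\langle h,V_j\rangle\ge0$.

*Part 3.* As $N\to\infty$, we have $\beta'\to\beta$ and $\omega\to(1+b-3m)/2$, so $k_N\to k^*$. Thus $\lfloor k_N\rfloor\le\lfloor k^*\rfloor$ for $N\ge N_0(m,b)$.

For the converse, let $1\le k<k^*$. Since $k<1+1/\beta$, the $k\times k$ matrix with diagonal entries $1$ and other entries $-\beta$ is positive definite. Let $W_1,\dots,W_k\in\mathbb R^k$ have this Gram matrix, and put $a=-\frac{\beta}{1+\beta-k\beta}\sum_jW_j$. Then

$$\langle a,W_j\rangle=-\beta,\qquad\|a\|^2=\frac{k\beta^2}{1+\beta-k\beta}<\frac{1+b-3m}{2},$$

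where the inequality is equivalent to $k<k^*$. Hence $\delta^2:=\frac{1+p}2-\|a\|^2>2m$, and there is a $(d-k-1,\,1-2m/\delta^2)$-code $\{X_i\}$ of exponential size.

Take the pairs $U_i,V_i=\big(a,\delta X_i,\pm\sqrt{(1-p)/2}\big)$. Their inner products are $p-\delta^2(1-\langle X_i,X_j\rangle)$, so they satisfy (1). Add $k$ pairs in which both members equal $(W_j,0,0)$. Every new mismatched inner product equals $-\beta=q$, and each new pair forces a deletion. $\square$

### A.2 Proof of Theorem 3.2

If $U_i=V_i$ ranges over a $(d,q)$-code, then (1) holds and $\mathsf{err}_0=N$. A regular simplex, the cross-polytope and Shannon's bound give the three lower bounds. For $b>m$, the upper bound follows from $N\le(1+1/m)^d$.

For $b<m$, let $n=1+\min\{d,\lfloor1/\beta\rfloor\}$. If $N\le n$, then $\mathsf{err}_0\le n$. If $N>n$, apply Theorem 3.1(1) when $n=d+1$, and Theorem 3.1(2) otherwise.

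Now let $b=m$, so that $q=0<p$. Choose an inclusion-maximal $T\subseteq[N]$ with $0\notin\operatorname{conv}\{U_i\}_{i\in T}$. For $k\notin T$, maximality makes $-U_k$ a nonnegative combination of $\{U_i\}_{i\in T}$. Hence $\langle U_k,V_\ell\rangle\ge0$ for all $k,\ell\notin T$. By (1), the matrix of these inner products is diagonal with positive diagonal. Its rank is at most $d$, so at most $d$ indices lie outside $T$.

Let $h$ be the point of least norm in $\operatorname{conv}\{U_i\}_{i\in T}$. By Carathéodory's theorem for cones, $h$ is a nonnegative combination of $\{U_i\}_{i\in S}$ for some $S$ with $|S|\le d$. Then $\langle h,V_j\rangle\le0<\langle h,U_i\rangle$ for all $j\notin S$ and $i\in T$. So $\mathsf{err}_0\le2d$. $\square$

## B Proof of Lemma 1

### B.1 Preliminaries on Packings

The following estimates use classical arguments, which we include for completeness. The first is a form of Rankin's bound [Ran55], and the second uses Matérn's thinning [Mat60]. Call a set *separated* if its mutual distances are at least $1$.

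**Lemma B.1.**

1. *If $r\ge1/\sqrt2$, then $\mathsf P_d(r)\le4(d+1)^2(\sqrt2\,r)^d$.*
2. *We have $1\le\sigma_d\le2$, and $(\sigma_dr)^d\le\mathsf P_d(r)\le(\sigma_d(r+1))^d$ for all $r>0$.*
3. *For a fixed integer $k\ge0$ and fixed $\alpha\in(-1,1)$, we have $\mathsf N_{\mathsf{SC}}(d-k,\alpha)^{1/d}\ge\sigma_d/\sqrt{2(1-\alpha)}-o(1)$.*

*Proof.* The lift $x\mapsto(x,\sqrt{r^2-\|x\|^2})$ maps the ball of radius $r$ to the sphere of radius $r$ in one more dimension. It does not decrease distances.

(1) Lift a separated set, and consider a cap, no larger than a hemisphere, whose base has radius $1/\sqrt2$. The cap lies in a ball of radius $1/\sqrt2$. Seen from the center of that ball, two or more separated points are nonzero vectors with nonpositive inner products. So the cap contains at most $2(d+1)$ points.

The area of the cap is at least that of its base, and unit balls satisfy $\operatorname{vol}(B^{d+1})\le2\operatorname{vol}(B^d)$. So the cap covers at least a $(\sqrt2\,r)^{-d}/(2(d+1))$ fraction of the sphere. Averaging over its position gives the bound.

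(2) Unit balls around a maximal separated set cover the ball of radius $r$, so $\mathsf P_d(r)\ge r^d$. Also $\mathsf P_d(r)=1$ for $r<1/2$. These facts give $1\le\sigma_d\le2$. The lower bound on $\mathsf P_d(r)$ holds by the definition of $\sigma_d$.

For the upper bound, let $E$ be a separated subset of $B(0,r)$ of size $\mathsf P_d(r)$, and fix $r'>0$. Draw $a_1,a_2,\dots$ independently and uniformly from $B(0,\ell)$, where $\ell=r'+r+1$. For $x\in E$, keep $a_j+x$ if it lies in $B(0,r')$ and is more than $r+1$ away from each of $a_1,\dots,a_{j-1}$. The kept points are separated, and their expected number is

$$|E|\Big(\frac{r'}\ell\Big)^d\sum_{j\ge1}\Big(1-\Big(\frac{r+1}\ell\Big)^d\Big)^{j-1}=|E|\Big(\frac{r'}{r+1}\Big)^d.$$

This is at most $\mathsf P_d(r')$. Divide by $r'^d$ and take the infimum over $r'$.

(3) Let $r=1/\sqrt{2(1-\alpha)}$, fix $\zeta\in(0,1)$, and put $r'=r\sqrt{1-\zeta^2}$. Take at least $(\sigma_dr')^d$ separated points in $B(0,r')$. Divide $[-r,r]^{k+1}$ into cells of diameter at most $\zeta$, whose number does not depend on $d$. Keep the points whose last $k+1$ coordinates fall in the most populated cell.

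Delete those coordinates and dilate by $(1-\zeta^2)^{-1/2}$. The result is a separated set in the ball of radius $r$ in $\mathbb R^{d-k-1}$. Lifting and dividing by $r$ gives a $(d-k,\alpha)$-code. Take $d$-th roots, let $d\to\infty$, and then let $\zeta\to0$. $\square$

### B.2 The Penalized Maximization

*Proof of Lemma 1.* Since $\Phi_d\ge1$, we may assume that $R\ge d^{-1/4}$. Let $\rho$ be either of the continuous functions

$$\rho_1(s)=e^s/\sqrt2,\qquad\rho_2(s)=(e^s/\sigma_d-1)_+\qquad(s\ge0).$$

In both cases $\rho(s)\le e^s$. By Lemma B.1,

$$\mathsf P_d(\rho(s))\le4(d+1)^2e^{ds}\qquad\text{whenever }\rho(s)>0.\tag{8}$$

Fix $\theta\in(0,1)$ and let $\epsilon=d^{-1/2}$. On the compact set $\Lambda\times[0,R]$, define

$$Z(\nu,s)=e^{\epsilon ds}\sum_i\nu_i^{1+\epsilon},\qquad F(\nu,s)=\mathcal Q(\nu)-CZ(\nu,s)+8\theta m\int_0^s\rho^2 .$$

Let $(\nu,s)$ maximize $F$. We claim that $s=0$ once $d$ is large in terms of $m,R_0,\theta$. Suppose instead that $s>0$, and write $Z=Z(\nu,s)$.

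*Step 1: optimality in $s$.* The left derivative of $F$ in $s$ is nonnegative, so

$$C\epsilon d\,Z\le8\theta m\,\rho(s)^2.\tag{9}$$

In particular, $\rho(s)>0$ and $Z\le8me^{2R_0}/\sqrt d$.

*Step 2: optimality in $\nu$.* In Steps 2–4, all indices range over the support of $\nu$. Put $a_i=e^{-\epsilon ds}\nu_i^{1-\epsilon}$, so that $\sum_i\nu_i^2/a_i=Z$. Let $H$ be the space of vectors on this support that sum to zero on each block. Give $H$ the inner product $\langle f,g\rangle_a=\sum_if_ig_i/a_i$.

For $f\in H$, the vector $\nu+tf$ lies in $\Lambda$ for small $|t|$. The second derivative of $F$ in this direction is $2\mathcal Q(f)-C\epsilon(1+\epsilon)\|f\|_a^2$, and it must be nonpositive. Therefore

$$\mathcal Q_0(f):=\Big\langle\sum_if_ix_i,\sum_if_iy_i\Big\rangle\le L\|f\|_a^2\quad\forall f\in H,\qquad L:=\frac{C\epsilon(1+\epsilon)}2 .$$

*Step 3: a Euclidean packing.* The form $\mathcal Q_0$ vanishes on $\{f\in H:\sum_if_ix_i=0\}$, which has codimension at most $d$ in $H$. So $\mathcal Q_0$ has $k\le d$ positive eigenvalues with respect to $\langle\cdot,\cdot\rangle_a$, each at most $L$. Let $g^1,\dots,g^k$ be corresponding orthonormal eigenvectors. Then

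$$\mathcal Q_0(f)\le L\sum_{\ell=1}^k\langle g^\ell,f\rangle_a^2\qquad\forall f\in H.$$

Define $z_i=\frac{\sqrt L}{a_i}(g_i^1,\dots,g_i^k,0,\dots,0)\in\mathbb R^d$. For distinct $i,j$ in the same block, the choice $f=e_i-e_j$ gives

$$\|z_i-z_j\|^2\ge\langle x_i-x_j,y_i-y_j\rangle\ge4m.$$

Orthonormality gives $\sum_ia_i\|z_i\|^2=Lk\le Ld$.

*Step 4: the contradiction.* Let $S=\{i:\|z_i\|\le2\sqrt m\,\rho(s)\}$. Within each block, the points $z_i/(2\sqrt m)$ are separated. So (8) gives $|S|\le8(d+1)^2e^{ds}$. By Hölder's inequality and Step 1,

$$\nu(S)^{1+\epsilon}\le|S|^\epsilon\sum_i\nu_i^{1+\epsilon}\le\big(8(d+1)^2\big)^\epsilon Z=o(1).$$

On the other hand, Cauchy–Schwarz, Step 3 and (9) give

$$(1-\nu(S))^2\le Z\sum_{i\notin S}a_i\le\frac{ZLd}{4m\rho(s)^2}\le\theta(1+\epsilon).$$

For large $d$ these inequalities are incompatible, because $\theta<1$. This proves the claim.

*Step 5: conclusion.* Since $s=0$ and $\nu_i^{1+\epsilon}\ge\nu_i^2$, we have

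$$\max F\le\mathcal Q(\nu)-C\|\nu\|^2\le M.$$

Evaluate $F$ at $(\nu^0,R')$ with $R'=R-d^{-1/4}$. There $Z\le e^{-d^{1/4}}$. Writing $D=(M-\mathcal Q(\nu^0))_+$, we obtain

$$8\theta m\int_0^{R'}\rho^2\le D+Ce^{-d^{1/4}}.$$

The integrand is at most $e^{2R_0}$, and $\theta<1$ was arbitrary. Hence

$$8m\int_0^R\rho^2\le D+o(1),\tag{10}$$

with an error that depends only on $d,m,R_0,C$.

For $\rho=\rho_1$, the left side of (10) equals $2m(e^{2R}-1)$. This gives $e^R\le\sqrt{1+D/(2m)}+o(1)$.

For $\rho=\rho_2$, put $T=e^R/\sigma_d$. If $T\le2$, the second bound in $\Phi_d$ already holds. Otherwise, substitute $u=e^s/\sigma_d$ and recall that $\sigma_d\ge1$. The left side of (10) becomes

$$8m\int_1^T\frac{(u-1)^2}{u}\,du\ge8m\int_2^T(u-2)\,du=4m(T-2)^2.$$

Thus $e^R\le\sigma_d\big(2+\sqrt{D/(4m)}\big)+o(1)$. $\square$
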